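# A Phase Transition in the Observed Fraction for Tomography over Adaptive Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** An observer who probes a fraction $\xi$ of the agents in a diffusion network can learn the links among them, however small $\xi$ is, if the record is long enough. This work asks whether $\xi$ affects how long the record must be. We consider Erdős–Rényi networks with $N$ agents and mean degree $d$, where $\ln N\ll d\le N^{1-\epsilon}$. The data are continuously distributed with probability $\delta$ and discrete otherwise, as are censored or clipped measurements. We find a sharp threshold at $\xi=\delta$, the Rényi information dimension of the data. For a network recorded from its start, the number of samples necessary and sufficient for exact recovery is of order $\ln N$ when $\xi>\delta$, and of order $d\ln N$ when $\xi<\delta$. Known correlation-based guarantees require order $d^2\ln N$. Above the threshold, a polynomial-time procedure recovers the combination weights exactly from high-resolution readings. Below it, no resolution or computing power improves the order $d\ln N$.

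**Index Terms.** Diffusion networks, network tomography, sample complexity, information dimension, Erdős–Rényi model.

## I. Introduction

In an adaptive network, each agent repeatedly averages the outputs of its neighbors and corrects the result with a fresh datum. The outputs therefore carry traces of the graph, which an outside observer may try to recover. This is the problem of network tomography. Its main obstacle is that only some agents can be probed, while the others keep injecting data that the observer never sees.

Matta and Sayed [1] showed that, over Erdős–Rényi graphs, this obstacle can be overcome for every positive fraction $\xi$ of probed agents. Their model admits any data distribution of finite variance, and their estimator uses the output correlations. In that analysis the data distribution is irrelevant and no value of $\xi$ is special.

Suppose instead that the observer may process the record in any way, and pays for its length. *Is there a critical fraction of probes at which tomography becomes much faster?* We show that there is one for data having both a discrete and a continuous part, and that it depends on the data alone.

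### A. Related Work

The analysis of [1] was extended to a fixed number of probes in [2], and to exact recovery over graphs with concentrated degrees in [3]. Sample complexity is examined in [3], [4]. For symmetric weights, a difference of lagged correlations removes the bias caused by hidden agents [5], [6].

All these procedures use correlations only. The sharpest finite-sample guarantee we know is that of Vu, Lokhov and Vuffray [6], who obtain entrywise accuracy $\varepsilon$ from $O(\varepsilon^{-2}\ln N)$ samples for Gaussian data. Since the weights have size $1/d$, this amounts to $O(d^2\ln N)$ samples for every $\xi$.

Non-Gaussian data are known to help in other settings. They aid identifiability in autoregressions with hidden components [7]. Under full observation, bounded noise permits rates faster than least squares [8], and sparse inputs permit blind identification [9]. Sparse inputs to a known system are recovered in [10].

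Our threshold is modeled on that of Wu and Verdú [11]. They showed that a discrete-continuous signal can be recovered from *known* linear measurements once the measurement rate exceeds its information dimension. In our problem the linear map is the unknown, the signal is unknown too, and hidden agents retain their past inputs.

We borrow three further ideas. Lattice reduction for recovering discrete parameters from few accurate samples is used in [12]. Intersections of subspaces are used for dictionary learning in [13]. Bounding a random determinant through the concentration of distances follows [14].

### B. Main Result

Let $n^\star$ be the smallest number of samples from which some estimator recovers the probed subgraph with probability at least $3/4$. Consider the model of Sec. II, recorded from its start, with $d\le N^{1-\epsilon}$ for a fixed $\epsilon>0$. We prove that

$$
\boxed{\;n^\star=\Theta(\ln N)\ \text{ if }\xi>\delta,\qquad n^\star=\Theta(d\ln N)\ \text{ if }\xi<\delta\;}\tag{1}
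$$

The four bounds are Theorem 1, Proposition 2, Theorem 2 and Theorem 3. They cover the Laplacian and Metropolis rules, as well as the asymmetric uniform averaging rule. When $\delta\ge 1/2$, the transition also holds for records that begin arbitrarily late.

*Notation.* The submatrix of $A$ with rows $\mathcal I$ and columns $\mathcal J$ is $A_{\mathcal I\mathcal J}$, and $A_{\mathcal I}=A_{\mathcal I\mathcal I}$. The standard basis vectors are $e_j$. "With high probability" (w.h.p.) means with probability tending to one as $N\to\infty$, and $N$ is always taken large. The positive constants $c,C$ may change from line to line. They depend only on the fixed parameters of the model.

## II. The Problem

### A. The Adaptive Diffusion Network

We use the combine-then-adapt recursion of [1], with a fixed rational step-size $\mu\in(0,1)$. After the outputs are divided by $\mu$, it reads

$$
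y(t)=Ay(t-1)+x(t),\qquad y(-t_0)=0.\tag{2}
$$

The $N\times N$ combination matrix $A$ is nonnegative, and its rows sum to $\rho=1-\mu$. Recording begins at time $1$, after $t_0\ge0$ unrecorded steps, where $t_0$ may depend on $N$. The initial condition of [1] is $t_0=0$.

The data $x_i(t)$ are i.i.d., independent of $A$, with zero mean and unit variance. With probability $\delta\in(0,1)$, a datum is drawn from a density $f$ that has bounded variation and sub-Gaussian tails. Otherwise it is drawn from a distribution on finitely many rational numbers. The Rényi information dimension of this mixture is $\delta$ [11]. We call an agent *active* at time $t$ if its datum comes from $f$, and we write $\mathcal C_t$ for the set of active agents.

### B. Graph and Combination Policy

The graph $G$, with link indicators $g_{ij}$, is an undirected Erdős–Rényi graph with link probability $p$. We assume

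$$
p\to0,\qquad d\triangleq Np,\qquad d/\ln N\to\infty,
$$

and we set $\sigma=d^{-1/2}$. Let $d_i$ be the degree of agent $i$, counting $i$ itself, and let $d_{\max}$ be the largest degree. By the Chernoff bound, all degrees lie in $[d/2,2d]$ except with probability $e^{-cd}$.

The weights are determined by the degrees:

$$
a_{ij}=g_{ij}\,\gamma_N(d_i,d_j,d_{\max}),\qquad i\ne j.\tag{3}
$$

Here $\gamma_N$ takes positive rational values. There are constants $\tau,\kappa>0$ such that $\tau/d\le\gamma_N\le\kappa/d$ whenever its arguments lie in $[d/2,2d]$. The Laplacian rule $\rho\lambda/d_{\max}$ with rational $\lambda$, the Metropolis rule $\rho/\max(d_i,d_j)$, and uniform averaging $\rho/d_i$ all qualify.

### C. Network Tomography

The probes form a fixed set $\Omega$ of $K$ agents, with $K/N\to\xi\in(0,1]$. The hidden agents form its complement $\Omega'$. The observer receives

$$
Y=(y_\Omega(1),\dots,y_\Omega(n))
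$$

and must find the subgraph $G_\Omega$ induced by the probes. As in [1], the outputs are read without noise. The sets $\mathcal C_t$ are not revealed.

## III. Mixing Caused by Partial Observations

A datum entering at a probe is seen at once, whereas a datum entering at a hidden agent is first seen one step later. Define the *signature* $\varphi_\ell\in\mathbb R^\Omega$ of agent $\ell$ by

$$
\varphi_\ell=e_\ell\quad(\ell\in\Omega),\qquad \varphi_\ell=A_{\Omega\{\ell\}}\quad(\ell\in\Omega').
$$

Call $(x_\Omega(t),x_{\Omega'}(t-1))$ the $t$-th *batch* of data. By (2),

$$
y_\Omega(t)=x_\Omega(t)+A_{\Omega\Omega'}x_{\Omega'}(t-1)+(\text{a function of earlier batches}).\tag{4}
$$

The active agents in this batch form the set

$$
\mathcal T_t=(\Omega\cap\mathcal C_t)\cup(\Omega'\cap\mathcal C_{t-1}).
$$

The sets $\mathcal T_2,\mathcal T_3,\dots$ are independent, and each contains every agent independently with probability $\delta$. Thus each step brings about $\delta N$ new continuous unknowns and about $\xi N$ new readings. The first lemma shows that the map between them is nondegenerate.

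**Lemma 1 (Volume of rectangular blocks).** *Fix $\eta>0$. Let $\mathcal I,\mathcal J$ be disjoint deterministic sets of agents with $|\mathcal I|\ge|\mathcal J|+\eta N$ and $|\mathcal I|+|\mathcal J|\le(1-\eta)N$. Let $B$ be either $A_{\mathcal I\mathcal J}$ or $(A_{\mathcal J\mathcal I})^T$. There is $c_\eta>0$ such that, with probability at least $1-e^{-c_\eta d}$,*

$$
\det(B^TB)\ge(c_\eta/d)^{|\mathcal J|}.
$$

*Proof:* See Appendix A.

Let $U(\mathcal T)$ be the span of the signatures of the agents in $\mathcal T$. We call $\mathcal T$ *free* if these signatures are linearly independent.

**Lemma 2 (Random spans).** *Let $\xi>\delta$, and let $\mathcal T$ contain each agent independently with probability $\delta$. There is a constant $\nu<1$ such that w.h.p. the graph has the following properties, in which only $\mathcal T$ is random.*

*(a) With probability at least $1-1/(\delta N^2)$, the set $\mathcal T\cup\{j\}$ is free for every agent $j$.*

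*(b) Every subspace $E\subseteq\mathbb R^\Omega$ satisfies $\mathbb E\dim(E\cap U(\mathcal T))\le\nu\dim E$.*

*Proof:* See Appendix A.

## IV. Tomography Above the Threshold

When readings outnumber unknowns, the record satisfies exact linear relations. These relations reveal how the network could have responded to other inputs with the same pattern of activity. We use them to find its response to a unit impulse at probe $j$.

- **S1)** Find the span of the rational vectors $r$ for which $r^TY$ is rational. Let $V$ be its orthogonal complement. Write the elements of $V$ as $v=(v(1),\dots,v(n))$.
- **S2)** For each $j\in\Omega$ and $n/2\le t<n$, form the affine set
$$
\mathcal B_{j,t}=\{v(t+1):\ v\in V,\ v(1)=\dots=v(t-1)=0,\ v(t)=e_j\}.
$$
- **S3)** Intersect the nonempty sets $\mathcal B_{j,t}$ over $t$. If the result is a single point, return it as column $j$ of $A_\Omega$. Otherwise declare failure.

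The procedure does not use $N$, $d$, $\delta$, or the combination policy.

**Theorem 1 (Logarithmic sample complexity).** *Let $\xi>\delta$, and suppose that either $t_0=0$ or $\xi>1/2$. There is a constant $C$ such that, if*

$$
\boxed{\;C\ln N\le n\le N\;}
$$

*then w.h.p. steps S1–S3 return $A_\Omega$ exactly.*

*Proof:* See Appendix B.

The proof shows that each nonempty $\mathcal B_{j,t}$ is the desired column plus the subspace $U(\mathcal T_{t+1})$. By Lemma 2, intersecting these sets shrinks the remaining uncertainty geometrically.

Step S1 is phrased in terms of exact real numbers, but finitely many digits are enough.

**Proposition 1 (Finite precision and polynomial time).** *In Theorem 1, let $t_0=0$. Suppose the entries of $A$ have a common denominator whose bit length is bounded by a known polynomial in $K$. Then $A_\Omega$ can be recovered w.h.p. in polynomial time, using polynomially many digits of each reading.*

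*Proof:* See Appendix C.

The hypothesis holds for the three rules of Sec. II-B, whose denominators divide a fixed multiple of $N!$. The next result shows that the logarithm in Theorem 1 is needed.

**Proposition 2 (Necessity of the logarithm).** *If $t_0=0$ and $n\le\ln N/(10\ln(1/\delta))$, then every estimator recovers $G_\Omega$ with probability at most $1/2+o(1)$.*

*Proof:* See Appendix C.

## V. Tomography Below the Threshold

When $\xi<\delta$, the active hidden agents outnumber the inactive probes. By Lemma 1, their data blur the outputs of these probes at the scale $\sigma$. The next lemma shows that the total contribution of a probe's neighbors also has size $\sigma$. Each reading is then worth only a bounded number of bits.

Let $\tilde a_i$ approximate the self-weight $a_{ii}$, and let $Q$ be $A$ with its diagonal set to zero. By (2),

$$
u_i(t)\triangleq y_i(t)-\tilde a_i\,y_i(t-1)=x_i(t)+s_i(t),\qquad s_i(t)=\sum_{k\ge1}\alpha_{i,k}\,x(t-k).\tag{5}
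$$

Data at times up to $-t_0$ are taken as zero, and the row vectors $\alpha_{i,k}$ are

$$
\alpha_{i,k}=\beta_{i,k}+(a_{ii}-\tilde a_i)\,e_i^TA^{k-1},\qquad \beta_{i,k}=e_i^TQA^{k-1}.
$$

**Lemma 3 (Contribution of the neighbors).** *There is a constant $q<1$ such that w.h.p. the following holds. Whenever $|\tilde a_i-a_{ii}|\le\theta\sigma$ for all probes, with $\theta\le1$, we have*

$$
\|\beta_{i,k}\|_\infty\le C\sigma^2q^k,\qquad \|\alpha_{i,k}\|_2\le C\sigma q^k,\tag{6}
$$

*and, uniformly over probes $i\neq j$,*

$$
\sum_{k\ge1}\sum_\ell|\alpha_{i,k+1}(\ell)|\,|\alpha_{j,k}(\ell)|\le(C\theta+o(1))\,\sigma^2.\tag{7}
$$

*In particular, $\mathbb E[s_i(t)^2\mid G]\le C\sigma^2$.*

*Proof:* See Appendix D.

We say that an estimate is *close* to $G_\Omega$ if the number of pairs it misclassifies is at most half the number of links of $G_\Omega$.

**Theorem 2 (Converse below the threshold).** *Let $\xi<\delta$, and let $t_0$ be arbitrary. For every $\eta>0$ there is $c_\eta>0$ such that, if*

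$$
\boxed{\;n\le c_\eta\,d\ln(1/p)\;}
$$

*then every estimator is close to $G_\Omega$ with probability at most $\eta+o(1)$. This remains true if the estimator is given all model parameters, the sets $\mathcal C_t$, and the data of all inactive agents.*

*Proof:* See Appendix E.

The matching upper bound uses the discrete part of the data in a different way. Choose $b$ of order $\sigma$ such that every discrete data value is a multiple of $2\pi b$. Whenever agent $i$ is inactive, $\sin(u_i(t)/b)$ discards its datum and magnifies the contribution of its neighbors. We therefore threshold

$$
W_{ij}=\frac1{n-2}\sum_{t=3}^n\sin\!\big(u_i(t)/b\big)\,\psi\big(u_j(t-1)\big),\qquad \psi(v)=\tanh v-\mathbb E\tanh x_1(1).\tag{8}
$$

**Theorem 3 (Achievability for every fraction).** *Let $\xi$ and $t_0$ be arbitrary, and let the model parameters be known. There is a constant $C$ such that, if*

$$
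\boxed{\;n\ge C\,d\ln N\;}
$$

*then thresholding (8), with the choices of $b$, $\tilde a_i$ and threshold given in Appendix F, recovers $G_\Omega$ w.h.p.*

*Proof:* See Appendix F.

For $d\le N^{1-\epsilon}$ we have $\ln(1/p)\ge\epsilon\ln N$, so these results establish (1).

## VI. Illustrative Examples

*Censored data.* Suppose each agent receives a Gaussian datum one tenth of the time, and zero otherwise. Take the Metropolis rule, $t_0=0$, and $d=N^{0.9}$. Probing 11% of the agents reveals their links after $O(\ln N)$ steps. Probing 9% requires order $N^{0.9}\ln N$ steps.

*Clipped data.* Suppose Gaussian measurements are clipped at a rational level. The critical fraction of probes is then the probability that a measurement is not clipped. Stronger clipping lowers the number of probes needed for fast tomography.

*Role of resolution.* If each reading is reduced to $m$ bits, an estimator has at most $2^{Knm}$ possible outputs. Inequality (12) in Appendix E then forces $nm\ge c\,d\ln(1/p)$. High resolution is therefore unavoidable in Theorem 1. Above the threshold, resolution can replace observation time. Below it, resolution cannot reduce that time under order $d\ln(1/p)$.

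## VII. Concluding Remarks and Open Issues

Any positive fraction of probes makes tomography possible. For discrete-continuous data, its cost nevertheless changes by a factor of order $d$ when that fraction crosses the information dimension. The location of the threshold does not depend on the step-size, the mean degree, or the rule in (3).

Three questions remain open. For a late start with $\delta<\xi\le1/2$, we have only the bound of Theorem 3, and not a logarithmic one. We have not determined the smallest resolution that suffices in Proposition 1. Finally, the cases $\xi=\delta$ and $d=O(\ln N)$ are not covered.

## Appendix A

*Proof of Lemma 1.* We use Talagrand's inequality [15]. If $Z$ is a convex $L$-Lipschitz function of independent $[0,1]$-valued variables, and $m_Z$ is its median, then

$$
\mathbb P[|Z-m_Z|\ge s]\le4e^{-s^2/(4L^2)}.
$$

In particular, $(\mathbb EZ^2)^{1/2}\le m_Z+4L$. Constants in this proof may depend on $\eta$.

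The determinant of $B^TB$ is the product of the squared distances of each column from the span of the preceding ones. It suffices to show that each column is at distance at least $c\sigma$ from the span of all the others.

The columns depend on one another through the degrees, so we first freeze these. Fix $j\in\mathcal J$ and integers $k,k'\in[d/2,2d]$. Let $B'$ be obtained from $B$ by writing $k$ for $d_j$ and $k'$ for $d_{\max}$ in (3). Let $\mathcal R$ consist of $j$ and all agents outside $\mathcal I\cup\mathcal J$, so that $|\mathcal R|\ge\eta N$.

Condition on all links except those between $\mathcal I$ and $\mathcal R$. Condition also on the number $m_i$ of neighbors that each $i\in\mathcal I$ has in $\mathcal R$. This fixes the degrees in $\mathcal I\cup(\mathcal J\setminus\{j\})$, and hence every column of $B'$ except column $j$. The variables $g_{ij}$, $i\in\mathcal I$, are conditionally independent, with means $\pi_i=m_i/|\mathcal R|$.

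Except with probability $e^{-cd}$, the conditioning gives $\pi_i\in[p/2,2p]$ and $d_i\in[d/2,2d]$ for all $i\in\mathcal I$. Column $j$ is then $X=(w_ig_{ij})_{i\in\mathcal I}$, with fixed $w_i\in[\tau/d,\kappa/d]$.

Let $P$ project onto the orthogonal complement of the other columns. Its rank is at least $\eta N$, so $Z=\|PX\|_2$ satisfies

$$
\mathbb EZ^2\ge\sum_iP_{ii}\,w_i^2\,\pi_i(1-\pi_i)\ge\eta N\,\frac{\tau^2}{d^2}\,\frac p4=\frac{\eta\tau^2}{4d}.
$$

Moreover, $Z$ is convex and $(\kappa/d)$-Lipschitz in the $g_{ij}$. Hence $m_Z\ge c\sigma$ and $\mathbb P[Z\le m_Z/2]\le4e^{-cd}$.

Take a union bound over the at most $N^3$ choices of $(j,k,k')$, using $d/\ln N\to\infty$. When all degrees lie in $[d/2,2d]$, for each $j$ one of these choices gives $B'=B$. ∎

*Proof of Lemma 2.* Fix $\delta'\in(\delta,\xi)$, and let $\mathcal T'$ contain each agent independently with probability $\delta'$. This set is free exactly when $A_{\mathcal I\mathcal J}$ has full column rank, where $\mathcal I=\Omega\setminus\mathcal T'$ and $\mathcal J=\Omega'\cap\mathcal T'$.

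We have $|\mathcal I|-|\mathcal J|=K-|\mathcal T'|$, and $\mathcal I\cup\mathcal J$ omits $\Omega\cap\mathcal T'$. Thus the size conditions of Lemma 1 hold for some fixed $\eta$, except with probability $e^{-cN}$. By Lemma 1 and Markov's inequality, w.h.p. the graph satisfies

$$
\mathbb P[\mathcal T'\text{ is not free}\mid G]\le N^{-3}.
$$

Fix such a graph. Generate $\mathcal T$ by keeping each member of $\mathcal T'$ independently with probability $\delta/\delta'$.

For (a), subsets of free sets are free, and $\mathcal T\cup\{j\}$ has the law of $\mathcal T$ conditioned on $j\in\mathcal T$. It therefore fails to be free with probability at most $N^{-3}/\delta$. Now sum over $j$.

For (b), condition on a free set $\mathcal T'$. The space

$$
E'=\Big\{u\in\mathbb R^{\mathcal T'}:\ \sum_\ell u_\ell\varphi_\ell\in E\Big\}
$$

has dimension at most $\dim E$. Choose a set $\mathcal S\subseteq\mathcal T'$ of $\dim E'$ coordinates that determine the elements of $E'$. The space $E\cap U(\mathcal T)$ is isomorphic to the space of elements of $E'$ supported on $\mathcal T$. Its dimension is therefore at most $|\mathcal S\cap\mathcal T|$, whose mean is $(\delta/\delta')\dim E'$. Consequently,

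$$
\mathbb E\dim(E\cap U(\mathcal T))\le(\delta/\delta'+N^{-3})\dim E.\qquad∎
$$

## Appendix B

*Proof of Theorem 1.* Fix a graph with the properties of Lemma 2. If $\xi>1/2$, we may also assume that $A_{\Omega\Omega'}$ is injective. This follows from Lemma 1 with $\mathcal J=\Omega'$ and with $\mathcal I$ any fixed set of $\lfloor N/2\rfloor$ probes.

Write $U_t=U(\mathcal T_t)$. By Lemma 2(a), w.h.p.

$$
\mathcal T_t\cup\{j\}\text{ is free for all }j\text{ and all }2\le t\le n.\tag{9}
$$

*Step 1: the space $V$.* Call a sequence $w(t)\in\mathbb R^N$ *admissible* if $w(-t_0)=0$ and each input $w(t)-Aw(t-1)$ is supported on $\mathcal C_t$.

Condition on the active sets and the inactive data. Then

$$
Y=Y^\circ+M\zeta,
$$

where $Y^\circ$ and $M$ are rational, and $\zeta$ collects the active data. If $r$ is rational and $r^TM=0$, then $r^TY$ is rational. If $r^TM\ne0$, then $r^TY$ has a density and is almost surely irrational.

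There are countably many rational vectors, and the left kernel of $M$ has a rational basis. Hence $V$ is almost surely the column space of $M$, that is,

$$
V=\{(w_\Omega(1),\dots,w_\Omega(n)):\ w\text{ admissible}\}.
$$

*Step 2: zero outputs force a zero state.* For $t\ge0$, define the subspace

$$
Z_t=\{w(t):\ w\text{ admissible},\ w_\Omega(1)=\dots=w_\Omega(t+1)=0\}.
$$

It depends only on the activity in batches up to $t+1$. For $t\ge1$, let $H_t=\{(Az)_{\Omega'}:z\in Z_{t-1}\}$.

An element of $Z_t$ vanishes on $\Omega$. On $\Omega'$ it equals $h+u$, where $h\in H_t$ and $u$ is supported on $\Omega'\cap\mathcal C_t$. The condition $w_\Omega(t+1)=0$ reads

$$
A_{\Omega\Omega'}h+(A_{\Omega\Omega'}u+u')=0,
$$

with $u'$ supported on $\Omega\cap\mathcal C_{t+1}$. The term in parentheses is a combination of the signatures in $\mathcal T_{t+1}$. If this set is free, $h$ determines $u$ linearly, and so

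$$
\dim Z_t\le\dim\{h\in H_t:\ A_{\Omega\Omega'}h\in U_{t+1}\}.\tag{10}
$$

If $t_0=0$, then $Z_0=\{0\}$. By (9), (10) and induction, $Z_t=\{0\}$ for all $t<n$.

If instead $A_{\Omega\Omega'}$ is injective, the right side of (10) equals $\dim(E\cap U_{t+1})$ with $E=A_{\Omega\Omega'}H_t$. This subspace is determined by earlier batches, and $\dim E\le\dim Z_{t-1}$. Lemma 2(b) gives

$$
\mathbb E\big[\dim Z_t\cdot\mathbb I\{\mathcal T_2,\dots,\mathcal T_{t+1}\text{ are free}\}\big]\le N\nu^t.
$$

In either case, for $C$ large, w.h.p. $Z_{t-2}=\{0\}$ for all $n/2\le t<n$.

*Step 3: the sets $\mathcal B_{j,t}$.* Let $w$ be admissible, with $w_\Omega(1)=\dots=w_\Omega(t-1)=0$ and $w_\Omega(t)=e_j$. By Step 2, $w(t-2)=0$. Hence $w(t-1)$ is supported on $\Omega'\cap\mathcal C_{t-1}$, and

$$
\varphi_j=w_\Omega(t)=\sum_{\ell\in\mathcal T_t}u_\ell\varphi_\ell,
$$

where $u_\ell=w_\ell(t-1)$ for hidden $\ell$. By (9), this forces $j\in\mathcal T_t$ and $w(t-1)=0$.

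Thus $w(t)$ is $e_j$ plus a vector supported on $\Omega'\cap\mathcal C_t$. It follows that $w_\Omega(t+1)\in A_\Omega e_j+U_{t+1}$. Conversely, if $j\in\mathcal T_t$, every point of this affine space is produced by an admissible sequence of that form. Therefore

$$
\mathcal B_{j,t}=\begin{cases}A_\Omega e_j+U_{t+1},&j\in\mathcal T_t,\\ \emptyset,&j\notin\mathcal T_t.\end{cases}\tag{11}
$$

*Step 4: the intersection.* Fix $j$. Starting from $\mathbb R^\Omega$, run through the even times $t\in[n/2,n)$, and intersect with $U_{t+1}$ whenever $j\in\mathcal T_t$. The sets $\mathcal T_t,\mathcal T_{t+1}$ used here are all independent. By Lemma 2(b), each such time multiplies the expected dimension by at most $1-\delta+\delta\nu<1$.

The probability that a nonzero subspace remains for some $j$ is thus at most

$$
K^2(1-\delta+\delta\nu)^{n/4-1},
$$

which vanishes for $C$ large. By (11), step S3 then returns $A_\Omega e_j$ for every $j$. ∎

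## Appendix C

*Proof of Proposition 1.* Steps S2 and S3 are linear algebra over the rationals, so only S1 needs attention. We use the following property of the LLL algorithm [16]. Given an integer lattice of rank $m$, it finds in polynomial time a basis such that, whenever the lattice has $k$ independent vectors of norm at most $\beta$, the first $k$ basis vectors have norm at most $2^{(m-1)/2}\beta$.

In the notation of Appendix B, put

$$
m=Kn+1,\qquad \bar Y=\begin{pmatrix}Y\\1\end{pmatrix},\qquad \bar M=\begin{pmatrix}M&Y^\circ\\0&1\end{pmatrix}.
$$

Let $\mathcal N$ be the left kernel of $\bar M$. Deleting the last coordinate maps $\mathcal N$ onto $V^\perp$, so it suffices to find $\mathcal N$.

There is a known integer $D$ of polynomial bit length that bounds both a common denominator of $\bar M$ and the corresponding numerators. Set

$$
\beta=(2mD)^{m+1},\qquad \beta'=2^m\beta,\qquad R=KD(3\beta')^{m+2}.
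$$

Polynomially many digits of the readings give an integer vector $\tilde Y$ with $\|\tilde Y-R\bar Y\|_\infty\le1$. Consider the lattice $\{(r,r^T\tilde Y):r\in\mathbb Z^m\}$.

By Cramer's rule, $\mathcal N$ has an integer basis with entries at most $(mD)^m$ in modulus. For $r\in\mathcal N$ we have $|r^T\tilde Y|\le\|r\|_1$. The corresponding lattice vectors therefore have norm at most $\beta$.

Now let $r\notin\mathcal N$ be an integer vector. The variable $r^T\bar Y$ either has a density bounded by $CD$, or is a constant of modulus at least $1/D$. If the lattice vector of $r$ has norm at most $\beta'$, then $|r^T\bar Y|\le\beta'^2/R$. This has probability at most $CD\beta'^2/R$. At most $(3\beta')^m$ vectors $r$ need to be considered, so w.h.p. every lattice vector of norm at most $\beta'$ comes from $\mathcal N$.

Consequently, the reduced basis vectors of norm at most $\beta'$ yield a basis of $\mathcal N$. ∎

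*Proof of Proposition 2.* Reveal the active sets and all $N$ outputs to the estimator. Let $\mathcal A$ be the set of probes that are active at all times $1,\dots,n$. Since $\delta^n\ge N^{-1/10}$, w.h.p. $|\mathcal A|\ge cN^{9/10}$. W.h.p. the subgraph on $\mathcal A$ has at least $|\mathcal A|^2p/4$ links, and its maximal degree is $\Delta\le C(|\mathcal A|p+\ln N)$.

Choose two ordered links $(i,j)$ and $(k,\ell)$ inside $\mathcal A$, independently and uniformly. If the four agents are distinct and neither $i\ell$ nor $kj$ is a link, replace $ij,k\ell$ by $i\ell,kj$. Otherwise, or if there are no links, do nothing. Call the result $G'$.

This transition is symmetric and preserves the number of links, so $G'$ has the same law as $G$. The fraction of choices that do nothing is $O(\Delta^2/(|\mathcal A|^2p))=o(1)$. Hence $G'_\Omega\ne G_\Omega$ w.h.p.

All degrees are unchanged. The matrices $A$ and $A'$ therefore differ only in the rows of the four agents, in at most three entries per row, and w.h.p. by $O(1/d)$ in each entry. Given the past, the two laws of $y(t)$ differ only by shifts in four coordinates, each of which has density $f$ up to translation.

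Since $f$ has bounded variation, the total variation distance between these conditional laws is at most $C\|(A-A')y(t-1)\|_1$. Its mean is $O(1/d)$. Summing over time, the two records are at distance $O(n/d)=o(1)$.

The probabilities of success under $G$ and $G'$ therefore add up, on average, to at most $1+o(1)$. Their averages are equal, which proves the claim. ∎

## Appendix D

*Proof of Lemma 3.* W.h.p. the entries of $Q$ are at most $\kappa/d$. We have $\|\beta_{i,k}\|_1\le\rho^k$. Splitting $A$ into its diagonal and $Q$ gives

$$
\|\beta_{i,k+1}\|_\infty\le\rho\|\beta_{i,k}\|_\infty+\rho^k\kappa/d.
$$

By induction, $\|\beta_{i,k}\|_\infty\le k\rho^{k-1}\kappa/d$. The bounds (6) follow from $\|\beta\|_2^2\le\|\beta\|_1\|\beta\|_\infty$ and $\|e_i^TA^{k-1}\|_2\le\rho^{k-1}$.

By the Cauchy–Schwarz inequality, the terms of (7) that involve an error in a self-weight contribute at most $C\theta\sigma^2$. The remaining terms satisfy $\langle\beta_{i,k+1},\beta_{j,k}\rangle\le C\sigma^2q^{2k}$. It is therefore enough to show that each of them is $o(\sigma^2)$ for fixed $k$, uniformly in $i\ne j$.

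By the Chernoff bound, w.h.p. any two agents have at most $\Delta_2=C(dp+\ln N)=o(d)$ common neighbors. Every entry of $Q^m$, $m\ge1$, is at most $\kappa/d$. For $m\ge2$, the off-diagonal entries are at most $\kappa^2(\Delta_2+m)/d^2$. This is immediate for $m=2$, and follows for larger $m$ from

$$
[Q^m]_{i\ell}\le\max_{h\ne\ell}[Q^{m-1}]_{h\ell}+Q_{i\ell}[Q^{m-1}]_{\ell\ell}.
$$

Consider the inner product of row $i$ of $Q^m$ with row $j$ of $Q^{m'}$. If $m=m'=1$, it is at most $\kappa^2\Delta_2/d^2$. If $m\ge2$, separating the diagonal entry of row $i$ bounds it by $\kappa^2(\Delta_2+m+1)/d^2$. The case $m'\ge2$ is the same.

Each such product is $o(\sigma^2)$ for fixed $m,m'$. Since $A\le I+Q$ entrywise, $\langle\beta_{i,k+1},\beta_{j,k}\rangle$ is bounded by a fixed finite sum of them. ∎

## Appendix E

*Proof of Theorem 2.* We bound the chance that a fixed estimate is close, the density of the record, and the volume of the set of typical records. Throughout, $n\le N$.

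*Step 1: a fixed estimate.* W.h.p. $G_\Omega$ has between $K^2p/4$ and $K^2p$ links. Call this event $\mathcal L$. On $\mathcal L$, a close estimate has at most $3K^2p/2$ links, of which at least $h=\lceil K^2p/8\rceil$ are true. For every fixed graph $\hat G$, a union bound over its sets of $h$ links gives

$$
\mathbb P[\mathcal L,\ \hat G\text{ is close to }G_\Omega]\le(12ep)^h\le e^{-cNd\ln(1/p)}.\tag{12}
$$

*Step 2: the density.* First let $t_0=0$. Let $\Sigma$ consist of the active sets, the inactive data, and $y_\Omega(1)=x_\Omega(1)$. It is independent of $G$. Put

$$
\mathcal J_t=\Omega\setminus\mathcal C_t,\qquad \mathcal I_t=\Omega'\cap\mathcal C_{t-1},\qquad B_t=A_{\mathcal J_t\mathcal I_t},\qquad r_t=|\mathcal J_t|.
$$

We have $|\mathcal I_t|-|\mathcal J_t|=|\mathcal T_t|-K$, and both sets omit $\Omega\cap\mathcal C_t$. Since $\delta>\xi$, Lemma 1 and a union bound show that w.h.p.

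$$
\det(B_tB_t^T)^{1/2}\ge(c\sigma)^{r_t}\qquad\text{for }2\le t\le n.\tag{13}
$$

We use a theorem of Rudelson and Vershynin [17]. If a vector has independent coordinates with densities bounded by $f_{\max}$, then its orthogonal projection on any $r$-dimensional subspace has density at most $(C_0f_{\max})^r$, where $C_0$ is absolute.

Condition on $\Sigma$, on a graph satisfying (13), and on the batches before $t$. By (4), the outputs in $\mathcal J_t$ equal a constant plus $B_tx_{\mathcal I_t}(t-1)$. Factor $B_t$ as $(B_tB_t^T)^{1/2}$ times a matrix with orthonormal rows. The density of these outputs is then at most $(C/\sigma)^{r_t}$. Each remaining probe adds its own independent datum with density $f$.

Earlier outputs are functions of earlier batches, so these bounds multiply over time. Given $\Sigma$ and $G$, the density of $(y_\Omega(2),\dots,y_\Omega(n))$ is at most

$$
C^{Kn}\sigma^{-r},\qquad r=\sum_{t=2}^nr_t.\tag{14}
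$$

*Step 3: the volume.* Let $\tilde a_i$ be $a_{ii}$ rounded down to a multiple of $\sigma$. With $u_i(t)$ as in (5), put

$$
z_i(t)=\begin{cases}(u_i(t)-x_i(t))/\sigma,&i\in\Omega\setminus\mathcal C_t,\\ u_i(t),&i\in\Omega\cap\mathcal C_t.\end{cases}
$$

By Lemma 3, w.h.p. the graph satisfies $\mathbb E[z_i(t)^2\mid G]\le C$ for all $i,t$. For any constant $\Lambda\ge1$, Markov's inequality then gives

$$
\sum_{t=2}^n\sum_{i\in\Omega}z_i(t)^2\le\Lambda K(n-1)\tag{15}
$$

with probability at least $1-C/\Lambda-o(1)$.

Given $\Sigma$ and $\tilde a$, the map from the record to $z$ is affine and triangular, with determinant $\sigma^{-r}$. The records satisfying (15) thus occupy a volume of at most $(2\pi e\Lambda)^{Kn/2}\sigma^r$. Let $\mathcal E$ be the union of these sets over the at most $d^K$ possible vectors $\tilde a$. The set $\mathcal E$ depends on $\Sigma$ but not on $G$.

*Step 4: conclusion.* Condition on $\Sigma$ and on any randomness used by the estimator. Consider the event that $\mathcal L$ and (13) hold, the record lies in $\mathcal E$, and the estimate is close. By (14), its probability is at most

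$$
C^{Kn}\sigma^{-r}\int_{\mathcal E}\mathbb P[\mathcal L,\ \hat G(y)\text{ is close to }G_\Omega]\,dy.
$$

Inside the integral $y$ is fixed, so (12) applies. The powers of $\sigma$ cancel, and we obtain

$$
\mathbb P[\text{the estimate is close}]\le\frac C\Lambda+o(1)+(C\Lambda)^{Kn}\,d^K\,e^{-cNd\ln(1/p)}.\tag{16}
$$

Choose $\Lambda$ with $C/\Lambda\le\eta$, and then choose $c_\eta$ small enough that the last term vanishes.

If $t_0\ge1$, remove $y_\Omega(1)$ from $\Sigma$ and integrate over it as well. Step 2 now applies at $t=1$ and bounds its density by $(C\sqrt d)^K$. W.h.p. $\|y_\Omega(1)\|_2^2\le dK$, and this ball has volume at most $(C\sqrt d)^K$. The last term of (16) gains a factor $(Cd)^K$, which does not affect the conclusion. ∎

## Appendix F

*Proof of Theorem 3.* Fix a graph that satisfies Lemma 3 and has all degrees in $[d/2,2d]$. In Steps 1 and 2, the $\tilde a_i$ are deterministic and within $\theta\sigma$ of the self-weights, with $\theta\le1$.

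Choose a constant $L$ such that $\mathbb Es_i(t)^2\le L^2\sigma^2$. Since the discrete data values are rational, there is $b\in[L\sigma,2L\sigma]$ for which all of them lie in $2\pi b\,\mathbb Z$.

*Step 1: the mean.* Let $F(h)=\mathbb E\sin(x_i(t)/b+h)$. This function and its first two derivatives are bounded by one. By the Riemann–Lebesgue lemma,

$$
F'(h)=(1-\delta)\cos h+o(1),
$$

uniformly in $h$.

Fix $t$ and $i\ne j$, and abbreviate $x=x_j(t-1)$ and $s=s_j(t-1)$. Write $s_i(t)/b=S+(a_{ij}/b)x$. Then $x$ is independent of $(S,s)$, and $\mathbb ES^2\le1$. Averaging over $x_i(t)$ and expanding $F$, the $t$-th summand of (8) has mean

$$
\mathbb E[F(S)\psi(x+s)]+\frac{a_{ij}}b\,\mathbb E[xF'(S)\psi(x+s)]+O(\sigma^2).\tag{17}
$$

For the first term we use an elementary covariance bound. Suppose two functions of independent unit-variance variables have coordinatewise Lipschitz constants $\lambda_a$ and $\lambda'_a$. Their Doob martingale increments have $L^2$ norms at most $\lambda_a$ and $\lambda'_a$, so their covariance is at most $\sum_a\lambda_a\lambda'_a$ in modulus.

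By (7), the covariance of $F(S)$ and $\psi(x+s)$ is therefore at most $(C\theta+o(1))\sigma$ in modulus. Taylor's formula gives $\mathbb E\psi(x+s)=O(\sigma^2)$, since $\mathbb E\psi(x)=\mathbb Es=0$. The first term of (17) thus obeys the same bound as the covariance.

The expectation in the second term equals

$$
\mathbb EF'(S)\;\mathbb E[x\tanh x]+O(\sigma),
$$

and $\mathbb E\cos S\ge1/2$. Set $\chi=\tau(1-\delta)\,\mathbb E[x\tanh x]/(4L)>0$. We conclude that

$$
\begin{aligned}
\mathbb EW_{ij}&\ge(\chi-C\theta-o(1))\,\sigma&&\text{if }g_{ij}=1,\\
|\mathbb EW_{ij}|&\le(C\theta+o(1))\,\sigma&&\text{if }g_{ij}=0.
\end{aligned}\tag{18}
$$

Fix $\theta$ so that $C\theta\le\chi/8$.

*Step 2: the fluctuations.* Changing one datum $x_\ell(m)$ by $h$ changes $W_{ij}$ by at most $c_{\ell,m}(1+|h|)$, where

$$
c_{\ell,m}=\frac Cn\sum_{t=3}^n\Big(\mathbb I\{(\ell,m)\in\{(i,t),(j,t-1)\}\}+\frac{|\alpha_{i,t-m}(\ell)|}b+|\alpha_{j,t-1-m}(\ell)|\Big).
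$$

Coefficients with nonpositive lag are zero. For the direct effect of $x_i(t)$, we used the boundedness of the sine.

By (6), $\sum_{\ell,m}c_{\ell,m}^2\le C/n$. The Doob increments of $W_{ij}$ are conditionally centered and bounded by $c_{\ell,m}(2+|x_\ell(m)|)$. They are therefore conditionally sub-Gaussian, with variance proxies $Cc_{\ell,m}^2$. It follows that

$$
\mathbb P\Big[|W_{ij}-\mathbb EW_{ij}|>C\sqrt{(\ln N)/n}\,\Big]\le N^{-5}.\tag{19}
$$

By a union bound, w.h.p. no such deviation occurs for any pair $i\ne j$ and any allowed values $\tilde a_i,\tilde a_j$ in the grid $\{0,1/N,\dots,1\}$.

*Step 3: the self-weights.* Take $\tilde a_i$ to be the grid point nearest to

$$
\hat a_i=\frac{\sum_{t=2}^ny_i(t)\,y_i(t-1)}{\sum_{t=2}^ny_i(t-1)^2}.
$$

The denominator has mean at least $n-1$. By (6), the numerator minus $a_{ii}$ times the denominator has mean at most

$$
n\sum_{k\ge0}\|\beta_{i,k+1}\|_\infty\,\rho^k=O(n\sigma^2)
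$$

in modulus.

The linear map from the data to $(y_i(t))_{t=1}^n$ has norm at most $\sum_k\rho^k=1/\mu$. Both sums are thus quadratic forms $x^THx$ with $\|H\|\le C$ and $\|H\|_F^2\le Cn$. For independent centered sub-Gaussian coordinates, the Hanson–Wright inequality [18] states that

$$
\mathbb P\big[|x^THx-\mathbb E\,x^THx|>v\big]\le2\exp\big(-c\min\{v^2/\|H\|_F^2,\ v/\|H\|\}\big).
$$

Hence w.h.p. every probe satisfies $|\tilde a_i-a_{ii}|\le C(\sigma^2+\sqrt{(\ln N)/n})$.

If $n\ge Cd\ln N$ with $C$ large, these errors are at most $\theta\sigma$, and the deviation in (19) is at most $\chi\sigma/4$. By (18), w.h.p. the test $W_{ij}>\chi\sigma/2$ classifies every pair correctly. ∎
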